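# Rich Optimal Control without State Information Requires a Riccati Plant: Normal Analytic Single-Input Systems of Order Four or More

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller acting on delayed observations is known to need a forward model when its tasks are sufficiently varied. The known conditions concern given cost functions, whereas an experimenter sees only movements. In a normal linear plant, every time optimal movement also maximizes a terminal payoff whose optimal control is the same from all states, so a clock is enough to produce it. We ask which other plants behave in this way. We treat normal analytic plants of order $n$, affine in one bounded input, and short tasks whose terminal payoffs are smooth and have no critical points. For $n\ge4$ the answer is all or nothing. If the plant is locally a Riccati equation with a rank one control term, then locally every short time optimal movement has such a payoff. For every other plant, the movements having such a payoff reach only a set of measure zero. All second order plants behave like linear ones, and in order three we obtain an exact criterion which admits further plants. Finally, suppose that a non-Riccati plant of order $n\ge4$ has no local invariant foliations or symmetries. Then every rich repertoire of tasks shorter than the delay forces a forward model, whatever the payoffs: the current state is determined by the controller's memory and a window of delayed observations.

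## 1 Introduction

A fast limb movement can be over before any sensory report of it reaches the brain. This is a standard reason for believing that the motor system contains a forward model, which supplies the current state of the limb. Volkinshtein and Meir [16] turned the argument into a theorem. If any two states call for different initial controls in some task, then a controller that performs all task sequences correctly determines the current state from its memory and the delayed observation. They also gave a small counterpart. For the plant $\dot x=-x+u$, $|u|\le1$, reaching arbitrary targets in minimum time requires a forward model, while reaching the two targets $\pm1$ does not.

One might attribute the second case to the poverty of its task set. However, for a normal linear plant of any order, the *entire* family of time optimal movements is elicited by tasks whose solutions ignore the state (section 2.2). This matters for reverse engineering, where movements are recorded and costs are unknown, since no variety of such movements would by itself show that a forward model is present. We therefore ask: **which plants admit a rich repertoire of optimal movements that can be performed with no knowledge of the state?**

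To our knowledge this question has not been studied. Earlier necessity results begin with a given objective, such as stabilizing a linear dead-time system [10], rejecting a class of disturbances [5, 13], or solving a specified set of tasks [16]. Optimal controls that do not depend on the initial state are familiar in mathematical economics [3, 4, 8]. That work identifies combinations of dynamics and cost which have the property. Here the payoff is free, and the object to be classified is the plant. The answer resembles the classical linearization theorems, but the class obtained is different. For $n=4$ it lies strictly between the plants that are linear after a change of coordinates [9] and those that are linear after feedback [7].

Our proof connects the problem to web geometry. The switchings of a state-independent optimal control define vector fields which must be tangent to a common family of hypersurfaces. A rich repertoire forces these fields to be integrable in pairs, and this produces a projective structure on the state space. The passage from pairwise integrability to pencils of lines is due to Blaschke in dimension three and to Damiano in general [2, 11]. We prove the version that we need.

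In summary, we classify the normal analytic single-input plants that admit a rich family of state-independent optimal movements, for short tasks with terminal payoffs. We then derive a necessity theorem for forward models which assumes nothing about the form of these payoffs.

Section 2 describes the results informally and applies them to jerk control and to an elastic joint. Section 3 gives the definitions and proofs, and section 4 discusses limitations and open questions.

## 2 Results

### 2.1 Problem definition

We consider the plant
$$\dot x_t=f(x_t)+u_t\,g(x_t),\qquad x_t\in X\subseteq\mathbb R^n,\quad u_t\in[-1,1].\tag{1}$$
It is assumed analytic and *normal*, which for linear plants is the Kalman rank condition. A task $(\varphi,T)$ asks the controller to maximize $\varphi(x_T)$. The payoff $\varphi$ may be any smooth function without critical points, and $T$ is at most a short time $T_0$.

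A control is *blind* at $x$ if it solves one and the same task from every state in some neighborhood of $x$. We write $\mathcal B(x)$ for the set of states to which blind controls steer $x$. Since all payoffs are allowed, $\mathcal B(x)$ measures what the plant can do blindly under the most favorable choice of tasks.

### 2.2 Example - linear plants, and one that is not linear

For $\dot x=Mx+Nu$ and $\varphi(x)=\eta\cdot x$, the solution from every state is
$$u_t=\operatorname{sgn}\big(\eta\cdot e^{(T-t)M}N\big).$$
By the maximum principle, every time optimal control has this form. Thus each movement elicited by "reach $x^*$ as soon as possible" is also elicited by "go as far as possible in direction $\eta$ in time $T$", and the second instruction can be followed with a clock alone. For $n=1$ we recover the two constant controls in the example of [16].

Now take $y^{(4)}=u(1-y)$ with $y<1$. The force falls linearly with extension, as in bilinear muscle models [6]. This plant is not linear in any coordinates, since $[g,\mathrm{ad}_f^3g]\neq0$. Yet its adjoint equation does not involve the state, and neither do the switching times prescribed by the maximum principle for a linear payoff. This suggests that the answer is not just linearity.

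### 2.3 General results

We call (1) a *Riccati plant* if near every point there are coordinates in which
$$\dot x=Mx+k+(\ell\cdot x)\,x+u\,(c_0+c\cdot x)\,N.\tag{2}$$
Here $M$ is a matrix, $k,\ell,c,N$ are vectors and $c_0$ is a scalar. Equation (2) describes the motion of lines through the origin under a system $\dot z=(A+uB)z$ in $\mathbb R^{n+1}$, with $B$ of rank one.

Theorem 9 shows that in a Riccati plant, locally, all short time optimal movements are blind. Our main result, Theorem 14, is a strong converse:

> For a normal analytic plant (1) with $n\ge4$, if $\mathcal B(x)$ has positive outer measure for a single state $x$, then the plant is a Riccati plant.

Theorem 15 draws the consequence for control with an observation delay $D$. Call a repertoire *rich* if its tasks have unique solutions from almost every state, include pushing fully in either direction, and reach a non-null set from a dense set of states. Call a plant *irreducible* if it has no local invariant foliations or symmetries. For an irreducible non-Riccati plant with $n\ge4$, and $T_0<h<D$, every controller that performs a rich repertoire correctly satisfies
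$$x_t=F\big(x^c_t,\ \tilde x_{[t-D,\,t-D+h]}\big)\tag{3}$$
throughout its workspace. Here $x^c_t$ is its memory and $\tilde x_s=x_{\max(s,0)}$.

Identity (3) allows $F$ a window of delayed observations, where [16] allows a single one. The window ends at time $t-D+h<t$, so the rest of the delay must be bridged by memory.

### 2.4 Jerk control

Low orders are exceptional. Every second order plant behaves like a linear one. In order three, which is the order of one coordinate of a jerk-controlled hand, it is enough that the two extreme dynamics $f\pm g$ take a projective form *separately*, each in its own coordinates in which $g$ has constant direction (Theorem 16). For example, near the origin all short time optimal movements of
$$\dddot y=\tfrac{1+u}{2}-\tfrac{1-u}{2}\,\big(3\dot y\ddot y+\dot y^3\big)\tag{4}$$
are blind, although (4) is not a Riccati plant. Hence the restriction $n\ge4$ is sharp.

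### 2.5 An elastic joint under gravity

A link with angle $q$, driven through a spring by a motor with angle $\theta$, obeys [14]
$$\ddot q=\theta-q-\sin q,\qquad \ddot\theta=q-\theta+u,\qquad |q|<\pi.\tag{5}$$
Theorem 18 shows that this plant has rich repertoires, and that each of them forces (3) if its tasks are short and shorter than the delay. If $\sin q$ is replaced by $q$, a rich repertoire can be performed with a clock. Since (5) is feedback linearizable, that property does not remove the need for a forward model.

## 3 Methods and Detailed Proofs

### 3.1 Basic definitions

Controls are measurable, and are identified when equal almost everywhere. *Null* means of Lebesgue measure zero. Vector fields act on functions as derivations, $e^{sv}$ is the flow of $v$, and a star denotes pullback. Put
$$f_\pm=f\pm g,\qquad g^\pm_s=(e^{sf_\pm})^*g=\sum_{j\ge0}\frac{s^j}{j!}\,\mathrm{ad}^j_{f_\pm}g ,$$
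where the series is valid for small $s$.

**Assumption 3.1.** The set $X\subseteq\mathbb R^n$ is open and connected, $n\ge2$, and $f,g$ are real analytic. The plant is normal: for each sign, the vectors $\mathrm{ad}_{f_\pm}^jg$, $0\le j<n$, are independent at every point.

This assumption is in force throughout. It implies that $s\mapsto p\cdot g_s^\pm(x)$ has isolated zeros for every covector $p\ne0$. By divided differences, it also implies that $g^\pm_{s_1}(x),\dots,g^\pm_{s_n}(x)$ are independent for a fixed sign and distinct small $s_i$, uniformly on compact sets.

**Definition 1.** A *workspace* is a nonempty open set $W$ with compact closure in $X$. A time $T_0>0$ is *short* for $W$ if trajectories of duration $T_0$ from $W$ stay in a compact subset of $X$ on which $g$ and $g_s^\pm$ are defined and independent for $0<s\le T_0$. A *task* is a pair $(\varphi,T)$, where $0<T\le T_0$ and $\varphi$ is $C^\infty$ without critical points on an open set containing the states accessible from $W$ at time $T$. A *solution from $x$* is a control maximizing $\varphi(x_T)$ when $x_0=x$.

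All sufficiently small $T_0$ are short.

**Definition 2.** A control on $[0,T]$ is *blind at $x\in W$* if, for some task $(\varphi,T)$, it is a solution from every state in a neighborhood of $x$. The set $\mathcal B(x)$ consists of the endpoints of these controls, started from $x$.

**Definition 3.** In a given analytic chart, a vector field is *projective* if it has the form $Mx+k+(\ell\cdot x)x$. A nonvanishing field is *radial* if it is a function times $Px+c$, with constant $P\in\mathbb R$ and $c\in\mathbb R^n$. The plant is *straight for the sign $\pm$* if every point has a chart in which $f_\pm$ is projective and $g$ has constant direction. It is a *Riccati plant* if every point has a chart in which (2) holds.

Projective fields form the Lie algebra of the projective group. Radial fields are those tangent to the lines through one point, possibly at infinity, so projective maps preserve radiality. In a chart that makes the plant straight for a sign, the corresponding $g_s^\pm$ are therefore radial for small $s$. We call two fields *compatible* if their bracket lies in their span. Independent radial fields are compatible, because
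$$[Px+c,\ P'x+c']=P'(Px+c)-P(P'x+c').$$

The next definition follows [16].

**Definition 4.** A *controller* has a memory $x_t^c$, taking values in an arbitrary set, and receives the current task and the observation $\tilde x_{t-D}$. A new task may be issued at any time at which $x_t\in W$, and $x^c_t$ denotes the memory before that task acts. When a task is issued at $t$, the control on $[t,t+r]$ is determined by $x_t^c$ and by the tasks and observations on $[t,t+r]$, with time measured from $t$. The controller is *correct* if, after each task is issued and until it ends or is replaced, its control agrees with a solution from the actual state at the time of issue.

**Definition 5.** A set of tasks is a *rich repertoire* if:

1. Each task has a unique solution from almost every $x\in W$.
2. Two of the tasks have $u\equiv1$ and $u\equiv-1$, respectively, as their only solutions from every $x\in W$.
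3. For a dense set of $x\in W$, the endpoints reached from $x$ in tasks with a unique solution from $x$ form a non-null set.

**Definition 6.** The plant is *irreducible* if two conditions hold. No open subset of $X$ carries an analytic involutive distribution of constant rank strictly between $0$ and $n$ that is invariant under $f$ and $g$. Every analytic diffeomorphism between open subsets of $X$ that preserves $f$ and $g$ is the identity.

For a given control, let $\Phi_t$ be the flow of (1). A *costate* is a covector $p_t=p_0(D\Phi_t)^{-1}$ along a trajectory. We use three standard facts [1].

- **Maximum principle.** A solution of a task satisfies $u_t\,p_t\cdot g(x_t)=|p_t\cdot g(x_t)|$ almost everywhere, with $p_T=d\varphi(x_T)$. A time optimal control satisfies the same identity for some nonzero costate.
- **Compactness.** The set of controls is weakly compact, and trajectories confined to a compact set depend continuously on the control. Solutions therefore exist, as do time optimal controls to states accessible from $W$ within time $T_0$.
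- **Orbit theorems of Nagano, Sussmann and Krener.** An orbit of a family of analytic fields is an immersed analytic manifold, whose tangent spaces are spanned by the Lie algebra of the family. The points reached by finitely many forward flows, in arbitrarily small total time, include a nonempty open subset of the orbit.

A bang-bang control with switching times $t_1<\dots<t_m$ has *switching fields* $Y_i=\Phi_{t_i}^*g$. Its endpoint satisfies
$$\partial x_T/\partial t_i=\pm2\,D\Phi_T\,Y_i,\qquad \partial x_T/\partial T=f_\pm(x_T).\tag{6}$$

### 3.2 General Results

We first construct blind repertoires (Theorem 9). We then show that for $n\ge4$ no other plant has one (Theorem 14), and finally obtain the forward model (Theorem 15).

The construction uses the *companion form*
$$\dot y_j=y_{j+1}\quad(0\le j\le n-2),\qquad \dot y_{n-1}=a(y)+u\,b(y),\qquad b\ne0.\tag{7}$$
Such a plant is always normal. The next lemma is a version of Pólya's factorization [12]. For related bounds on the number of switchings, see [15].

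**Lemma 7.** *Consider a trajectory of (7) in a fixed compact set, on an interval of sufficiently small length $T$. Let $p$ be a nonzero costate and $t_0$ a time in the interval. There is a lower triangular matrix $L(t)=I+O(T)$, with $L(t_0)=I$, such that $\zeta=pL$ satisfies*
$$\dot\zeta_0=0,\qquad \dot\zeta_j=-r_j\zeta_{j-1}\quad(1\le j\le n-1),\tag{8}$$
*with continuous $r_j=1+O(T)$. The estimates are uniform in the control. Moreover:*

1. *The function $p\cdot g$ has at most $n-1$ zeros. If it has $n-1$, then it changes sign at each interior zero, and $p$ is a constant multiple of $dy_0+O(T)$.*
2. *For a control with $n-1$ switchings, the switching fields are independent. From a given state with $y_1\ne0$, the map $(t_1,\dots,t_{n-1},T)\mapsto x_T$ has rank $n$ for all small $T$.*

*Proof.* Let $\dot Z=CZ$, $Z(t_0)=I$, be the variational equation. The matrix $C$ is bounded, has ones on its superdiagonal, and vanishes above it. Factor $Z=LR$, with $L$ lower triangular and $R$ unit upper triangular. Then
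$$\dot RR^{-1}=L^{-1}CL-L^{-1}\dot L.$$
The left side is strictly upper triangular, and the right side vanishes above the superdiagonal. So the only nonzero entries are $r_j=L_{jj}/L_{j-1,j-1}$, in position $(j-1,j)$. Since $\zeta=p_{t_0}R^{-1}$, this gives (8).

We have $p\cdot g=b\,\zeta_{n-1}/L_{n-1,n-1}$. Suppose that $\zeta_{n-1}$ has $n$ zeros, or has $n-1$ zeros one of which is also a zero of its derivative. By Rolle's theorem every $\zeta_j$, including $\zeta_0$, has a zero. Then (8) gives $\zeta\equiv0$, a contradiction. If $\zeta_{n-1}$ has $n-1$ zeros, every $\zeta_j$ with $j\ge1$ has a zero, so $|\zeta_j|\le(2T)^j|\zeta_0|$. This proves 1.

If the switching fields were dependent, some nonzero costate would annihilate $g$ at the $n-1$ switching times and at one further time, contrary to 1. By (6), the derivatives of $x_T$ in the $t_i$ span the kernel of a covector $dy_0+O(T)$. This covector takes the value $y_1+O(T)\neq0$ on $f_\pm$. ∎

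**Lemma 8.** *Suppose that $n=2$, or that the plant is straight for one sign. Then it has the form (7) near any point $o$. There is a workspace $W\ni o$ with the following property for all sufficiently small $T_0$. Let $u^*$ be a bang-bang control on $[0,2T_0]$ with $n-1$ switchings, whose switching fields are pairwise compatible near $o$. Then for each $T\le T_0$ there is a task whose only solution, from every state of $W$, is $u^*|_{[0,T]}$.*

*Proof.* Suppose the plant is straight for $+$. Any $n-1$ of the radial fields $g_s^+$ span an involutive distribution. Taking divided differences and letting the parameters tend to zero shows that $\operatorname{span}\{\mathrm{ad}^j_{f_+}g:j\le n-2\}$ is involutive. For $n=2$ this is automatic. If $y_0$ is a first integral with nonzero differential, then $y_j=f_+^{\,j}y_0$ are coordinates in which (7) holds [7].

Fix a small cube $Q_1$ centered at $o$ in these coordinates. By Lemma 7, the switching fields span on $Q_1$ the kernel of a form
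$$dy_0+\sum_{j\ge1}\omega_j\,dy_j,\qquad \omega_j=O(T_0).$$
This distribution is involutive near $o$, and hence on $Q_1$ by analyticity. Its leaves are graphs of uniformly small slope. For small $T_0$, the leaf through any point of the concentric half-size cube $Q_2$ therefore meets the $y_0$-axis through $o$. The coordinate of the intersection is a first integral $V_0$ on $Q_2$, with $\partial V_0/\partial y_0>0$.

Fix concentric open cubes $W\Subset Q_3\Subset Q_2$. Take $T_0$ so small that, for time $2T_0$, trajectories from $W$ stay in $Q_3$ and backward trajectories from $Q_3$ stay in $Q_2$. On $Q_3$ put $V_t=V_0\circ\Phi_t^{-1}$, where $\Phi$ is the flow of $u^*$.

Along a trajectory of $u^*$, the covector $dV_t$ is a nonzero costate that annihilates $g$ at the switching times. By Lemma 7, $gV_t$ vanishes at these times only, and changes sign at each. Since $Q_3$ is connected, the sign does not depend on the state. Replacing $V_0$ by $-V_0$ if necessary, we may assume that it is $u_t^*$. For any control $u$ and any $x_0\in W$,
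$$V_T(x_T)-V_0(x_0)=\int_0^T(u_t-u_t^*)\,(gV_t)(x_t)\,dt\le0,$$
with equality only for $u=u^*$. Take $\varphi=V_T$. ∎

**Theorem 9.** *Let the plant be a Riccati plant, or let $n=2$. Every point lies in a workspace $W$, with a short time $T_0$, for which the following hold.*

1. *Every bang-bang control of duration at most $T_0$, with at most $n-1$ switchings, is the only solution of some task from every state of $W$.*
2. *These controls include all time optimal controls of duration at most $T_0$ from $W$. Thus, for $x\in W$, the set $\mathcal B(x)$ contains every state other than $x$ that is accessible from $x$ within time $T_0$.*
3. *These tasks form a rich repertoire. It is performed correctly by a controller whose memory is a clock, and for which (3) fails for every $h<D$.*

*Proof.* Extend the given control to $[0,2T_0]$ so that it has exactly $n-1$ switchings. In the chart (2) the maps $\Phi_t$ are projective, so the switching fields are radial and hence compatible. For $n=2$ there is only one switching field. Lemma 8 gives 1.

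Statement 2 follows from the maximum principle and Lemma 7. Since the accessible set has interior, the repertoire is rich.

A controller can perform it by storing only the time elapsed since the current task was issued. Start two trials from the same state, with $u\equiv1$ and $u\equiv-1$. At a small time $t<D-h$ they have the same memory and the same observation window, but different states. ∎

We turn to the converse. Optimal controls of nonlinear plants may have singular arcs or infinitely many switchings. The first step is to exclude both for blind controls.

**Lemma 10.** *A control that is blind at $x$ is bang-bang, with finitely many switchings. Near $x$, its switching fields annihilate a function with nonzero differential.*

*Proof.* Let $u$ solve $(\varphi,T)$ from every state of a ball $O\ni x$. On $\Phi_t(O)$ put $V_t=\varphi\circ\Phi_T\circ\Phi_t^{-1}$. Let $\mathcal Z$ be the closed set of times at which $gV_t\equiv0$. If $t\notin\mathcal Z$, apply the maximum principle to a trajectory on which $gV_t\neq0$. It shows that $u$ is constant and equal to $\pm1$ near $t$. It is therefore enough to prove that $\mathcal Z$ is finite, since $t_i\in\mathcal Z$ means $Y_iV_0\equiv0$.

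Fix $t_0\in\mathcal Z$. The Lie algebra generated by the fields $\mathrm{ad}_f^jg$ contains all $\mathrm{ad}^j_{f_+}g$, so it cannot annihilate $V_{t_0}$. Let $j$ be least such that $(\mathrm{ad}_f^jg)V_{t_0}\not\equiv0$, and work near a point where this function is nonzero.

Put $g_r=(e^{rf})^*g$ and $U_r=V_{t_0+r}\circ e^{rf}$. Then $\partial_rU_r=-u_{t_0+r}\,g_rU_r$. Hence $U_r\circ\Psi_r=U_0$, where $\Psi_r$ is the flow of $u_{t_0+r}\,g_r$. By the choice of $j$,
$$g_rU_0=\frac{r^j}{j!}(\mathrm{ad}_f^jg)U_0+O(|r|^{j+1})\quad\text{in }C^1.$$
Integrating along $\Psi$ gives $U_0\circ\Psi_r-U_0=O(|r|^{j+1})$, and so $U_r-U_0=O(|r|^{j+1})$, both in $C^1$. Thus
$$(gV_{t_0+r})\circ e^{rf}=g_rU_r=\frac{r^j}{j!}(\mathrm{ad}_f^jg)U_0+O(|r|^{j+1}).$$
This is nonzero for small $r\neq0$. So $t_0$ is isolated in $\mathcal Z$, and $\mathcal Z$ is finite. ∎

**Lemma 11.** *Suppose that $\mathcal B(\bar x)$ is not null. If $n\ge3$, then for at least one sign*
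$$[g,g_s^\pm]\wedge g\wedge g_s^\pm=0\tag{9}$$
*wherever the fields are defined. If $n\ge4$, then (9) holds for both signs, and also*
$$[g_s^+,g_r^-]\wedge g^+_s\wedge g\wedge g_r^-=0.\tag{10}$$

*Proof.* **Step 1: an analytic family of controls.** By Lemma 10, we may fix the first sign and the number $m$ of switchings so that the corresponding blind endpoints are not null. Let $E$ be the set of their vectors $\tau=(t_1,\dots,t_m)$ of switching times. Let $O\subseteq W$ be a ball about $\bar x$. For $\tau\in E$, all $n\times n$ determinants formed from the $Y_i$ and the $[Y_i,Y_j]$ vanish near $\bar x$, and hence on $O$.

We can cover $E$ by countably many connected analytic manifolds $S$, each with the property that an analytic function vanishing on $E\cap S$ vanishes on $S$. To do so, start with the open simplex $0<t_1<\dots<t_m<T_0$. If a nonzero analytic function vanishes on $E\cap S$, then each of its zeros is a regular zero of the function or of one of its derivatives. So $E\cap S$ is covered by countably many hypersurfaces of $S$, and we continue by induction on the dimension.

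The determinants vanish on each $S\times O$. By Sard's theorem, for some $S$ the endpoint map $(\tau,T)\mapsto x_T$ from $\bar x$, with $\tau\in S$, has rank $n$ somewhere. Hence $\dim S\ge n-1$, and by (6) the $Y_i$ span at least $n-1$ dimensions there. After shrinking $O$ and passing to a small submanifold of $S$, we have $\dim S=n-1$. At every $(\tau,x)\in S\times O$, the $Y_i$ now span a hyperplane that contains all $[Y_i,Y_j]$. Let $p$ be the costate, defined up to scale, whose initial value annihilates this hyperplane.

**Step 2: choice of switchings.** Consecutive fields $Y_i,Y_{i+1}$ are independent because $T_0$ is short. If every three consecutive fields were dependent at a point, all the $Y_i$ would lie in one plane there. So for $n\ge4$ we may shrink $S\times O$ and assume that some triple $Y_{i-1},Y_i,Y_{i+1}$ is independent throughout. Transported to $\xi=x_{t_i}$, this triple becomes $g_s^+,g,g_r^-$ in some order. Here $\{s,r\}=\{t_{i-1}-t_i,\ t_{i+1}-t_i\}$.

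**Step 3: a dimension count.** Consider the analytic map
$$(\tau,x)\longmapsto(t_i,\ s,\ r,\ \xi,\ [p_{t_i}]).$$
It takes values in the manifold of tuples for which $g_s^+,g,g_r^-$ are independent at $\xi$ and annihilated by the covector. This manifold has dimension $3+n+(n-4)=2n-1$, which is also the dimension of $S\times O$.

The fibers of the map are countable. Indeed, given the state and costate at one switching, the time to an adjacent switching is a zero of $\sigma\mapsto p\cdot g_\sigma^\pm$, and these zeros are isolated. Each choice determines the state and costate at that switching. Continuing in both directions leaves countably many choices of $\tau$, and each of them determines $x$.

By the constant rank theorem the map has full rank somewhere, so its image has interior. For an open set of $(s,r,\xi)$, the bracket $[g_s^+,g_r^-](\xi)$ is thus annihilated by a nonempty open subset of the annihilator of $g_s^+,g,g_r^-$. This gives (10) on an open set. It then holds everywhere, because its domain in $(s,r,\xi)$ is connected.

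For $n\ge3$ the same argument applies to any consecutive pair. The target manifold then has dimension $2+n+(n-3)=2n-1$, and we obtain (9) for the sign of the arc between the two switchings. Since $m\ge n-1$, one sign occurs when $n=3$ and both occur when $n\ge4$. ∎

Part 1 of the following lemma is a case of the theorem of Blaschke and Damiano [2, 11]. The number $d+4$ excludes their exceptional web of $d+3$ foliations.

**Lemma 12.** *Let $d\ge3$. Consider finitely many analytic fields near $o\in\mathbb R^d$, any $d$ of which are independent at $o$.*

1. *If there are at least $d+4$ fields and they are pairwise compatible, then they are all radial in some chart at $o$.*
2. *If $d+2$ of them are radial in each of two charts, then the charts differ by a projective map.*

*Proof of 1.* Any $d-1$ of the first $d$ fields span an involutive distribution. First integrals give coordinates centered at $o$ in which these $d$ fields are parallel to the $\partial_i$.

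Any further field $\sum v_i\partial_i$ has all $v_i(o)\ne0$. Compatibility with the $\partial_l$ shows that $v_i/v_j$ depends only on $x_i$ and $x_j$. It follows that $\partial_i\log|v_i/v_j|$ is the same for all $j\ne i$. As $d\ge3$, it depends only on $x_i$. After rescaling, the field therefore has the separated form $\sum a_i(x_i)\partial_i$.

For two separated fields, compatibility reads
$$a_i\tilde a_i'-a_i'\tilde a_i=\alpha a_i+\beta\tilde a_i,\qquad i=1,\dots,d.\tag{11}$$
By general position, any two of these equations determine $\alpha$ and $\beta$. Each variable is absent from some two equations, so $\alpha$ and $\beta$ are constants.

Reparametrize the coordinates so that field number $d+1$ is $\sum\partial_i$. At least three fields remain. By (11), each satisfies $a_i'=P+Qa_i$ with its own constants $P,Q$, and its values $a_i(0)$ are distinct. If every $Q$ is zero, all the fields are radial.

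Otherwise one field has $a_i=\kappa+c_ie^{Qx_i}$ with $Q\ne0$. The $c_i$ are distinct, so at most one vanishes. Compare this field with another remaining field, whose data carry tildes.

- Suppose $\tilde Q=0$, so that $\tilde a_i=\tilde Px_i+\tilde c_i$. The terms $x_ie^{Qx_i}$ and $e^{Qx_i}$ in (11) give $\tilde P=0$, and $\alpha=-Q\tilde c_i$ whenever $c_i\neq0$. This is impossible, since the $\tilde c_i$ are distinct.
- Hence $\tilde a_i=\tilde\kappa+\tilde c_ie^{\tilde Qx_i}$ with $\tilde Q\neq0$, and $c_i\tilde c_i\ne0$ for some $i$. The term $(\tilde Q-Q)c_i\tilde c_ie^{(Q+\tilde Q)x_i}$ forces $\tilde Q=\pm Q$.
- If $\tilde Q=-Q$, comparing coefficients gives $\alpha=-Q\tilde\kappa$, $\beta=-Q\kappa$, and $c_i\tilde c_i=\kappa\tilde\kappa\neq0$ for all $i$. Each of the two fields then determines the other up to a constant factor.

If both exponents $\pm Q$ occurred among the remaining fields, two of these fields would be proportional. So all have the exponent $Q$. In the coordinates $w_i=e^{-Qx_i}$ they become $-Q\sum(\kappa w_i+c_i)\partial_{w_i}$, and the first $d+1$ fields are radial as well.

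*Proof of 2.* Let $\psi$ be the transition map, and put $\Gamma=(D\psi)^{-1}D^2\psi$ at a point near $o$. Denote the values of the fields there by $e_1,\dots,e_d,v,w$. In both charts their integral curves are lines, and the integral surfaces of pairs are planes. Hence $\Gamma(\xi,\xi')\in\operatorname{span}(\xi,\xi')$ for any two of these vectors, equal or not. This property survives subtracting $\lambda(\xi)\xi'+\lambda(\xi')\xi$ from $\Gamma$, for any covector $\lambda$.

For $i\ne j$ write $\Gamma(e_i,e_j)=\gamma_{ij}e_j+\gamma_{ji}e_i$. All components of $v$ in the basis $e_i$ are nonzero, so the condition on $\Gamma(e_i,v)$ makes $\gamma_{ij}$ independent of $j$. After a subtraction, therefore, $\Gamma(e_i,e_j)=\delta_{ij}\kappa_ie_i$. The conditions on $\Gamma(v,v)$ and $\Gamma(w,w)$ make both $\kappa_iv_i$ and $\kappa_iw_i$ independent of $i$. Since $v$ and $w$ are not proportional, all $\kappa_i$ vanish.

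The original $\Gamma$ thus has $\Gamma(\xi,\xi)$ parallel to $\xi$ for every $\xi$. So $\psi$ maps segments into lines. By the local fundamental theorem of projective geometry, it is projective. ∎

**Lemma 13.** *Let $n\ge3$. If (9) holds for a sign, then the plant is straight for that sign.*

*Proof.* Take the sign $+$ and fix $o\in X$. Pulling (9) back by the flow of $f_+$ shows that the fields $g_s^+$ with small distinct $s$ are pairwise compatible near $o$. Choose distinct small $s_1=0,s_2,\dots,s_{n+4}$. Lemma 12 gives a chart $\psi$ in which the $g^+_{s_i}$ are radial.

For small $r\ne0$, apply both parts of Lemma 12 to these fields together with the $g^+_{s_i+r}$. We find that the latter are also radial in $\psi$. They are radial in $\psi\circ e^{rf_+}$ too, because $g^+_{s_i+r}=(e^{rf_+})^*g^+_{s_i}$. By part 2, $\psi\circ e^{rf_+}\circ\psi^{-1}$ is projective for all small $r$. So $f_+$ is projective in $\psi$. A projective change of chart moves the center of the radial field $g$ to infinity. ∎

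Lemma 13 gives one chart for each sign. For $n\ge4$, identity (10) forces the two to agree.

**Theorem 14.** *Let Assumption 3.1 hold with $n\ge4$. If $\mathcal B(x)$ is not null for some workspace $W$, some short $T_0$ and some $x\in W$, then the plant is a Riccati plant.*

*Proof.* Fix $o\in X$. By Lemmas 11 and 13, there are charts $\psi_\pm$ at $o$ in which $f_\pm$ is projective and $g$ is parallel to the last axis. Their first $n-1$ components are charts $\bar\psi_\pm$ on the local space $J$ of integral curves of $g$. This space has dimension $d=n-1\ge3$.

For small $s\ne0$, a suitable multiple of $g_s^\pm$ projects to a field on $J$ that is radial in $\bar\psi_\pm$. A given proper subspace contains $g_s^\pm(o)$ only for isolated $s$. So we can successively choose $d+2$ projected fields of each sign, with any $d$ of the whole collection independent at the base point. Fields of the same sign are compatible because they are radial. Fields of opposite signs are compatible by (10).

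By Lemma 12, all $2d+4$ fields are radial in one chart, which is projectively related to both $\bar\psi_+$ and $\bar\psi_-$. A projective change of the first $n-1$ coordinates extends to all $n$, by dividing the last coordinate by the same denominator. We may therefore assume that
$$\psi_\pm=(x_1,\dots,x_{n-1},z_\pm).$$

Put $\mathcal E=\operatorname{span}\{1,x_1,\dots,x_{n-1}\}$ and $\mathcal E_\pm=\mathcal E\oplus\mathbb Rz_\pm$. Since $f_\pm$ is projective in $\psi_\pm$, there is a function $\mu_\pm$ such that the operator $L_\pm=f_\pm+\mu_\pm$ preserves $\mathcal E_\pm$. Since $g$ annihilates $\mathcal E$, the difference $L_+-L_-$ acts on $\mathcal E$ as multiplication by $\mu=\mu_+-\mu_-$.

We claim that $\mu$ is constant. The $w\in\mathcal E$ with $L_+w\in\mathcal E$ and $L_-w\in\mathcal E$ form a subspace of dimension at least $n-2\ge2$. Take independent $w_1,w_2$ in it. Then $v_i=\mu w_i$ lies in $\mathcal E$, and $v_1w_2=v_2w_1$. After homogenization, this is an identity between products of linear forms. By unique factorization, $v_1$ is a constant multiple of $w_1$, which proves the claim.

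It follows that $L_+\mathcal E\subseteq\mathcal E_+\cap\mathcal E_-$. Suppose that $L_+\mathcal E\subseteq\mathcal E$. Then $\mu_+=L_+1$ lies in $\mathcal E$, and each $f_+x_i$ depends only on $x_1,\dots,x_{n-1}$. This makes $[f_+,g]$ parallel to $g$, contrary to normality. Hence $\mathcal E_+\cap\mathcal E_-$ is larger than $\mathcal E$, and so $\mathcal E_+=\mathcal E_-$.

The two charts therefore differ by an affine map, and $f=(f_++f_-)/2$ is projective in $\psi_+$. Finally, $2gz_+=(L_+-L_--\mu)z_+$ belongs to $\mathcal E_+$. So $g$ is an affine function times a constant vector, which gives (2). ∎

We now return to delayed feedback. As in [16], we continue two trials that the controller cannot distinguish, using the same tasks in both. Irreducibility spreads one such pair over an open set of states.

**Theorem 15.** *Let the plant be irreducible, and suppose that $\mathcal B(x)$ is null for every $x\in W$, as it is for every non-Riccati plant with $n\ge4$. Let $T_0<h<D$. Then for every rich repertoire, and every controller that performs it correctly, there is a map $F$ such that (3) holds in all trials whenever $x_t\in W$.*

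*Proof.* Otherwise two trials reach distinct states $x,x'\in W$ with the same memory and the same window of observations. These observations arrive during the next $h$ time units, and they are unaffected by any further action because $h<D$. So identical further tasks produce identical controls for that length of time.

Let $\mathcal R\subseteq X\times X$ be the orbit of $(x,x')$ under the fields $(f_+,f_+)$ and $(f_-,f_-)$. Using the two tasks with constant solutions, we can impose on both trials any bang-bang control of sufficiently small duration, which we take to be less than $h-T_0$. In this way we can reach every pair in a nonempty connected open subset $\mathcal R_0$ of $\mathcal R$, contained in $W\times W$. Enough time then remains to complete any task. Hence the two states of any pair in $\mathcal R_0$ share a solution of each task.

By normality, the projections $\pi_1,\pi_2:\mathcal R\to X$ are submersions. Put $H_i=\ker d\pi_i$, so that $H_1\cap H_2=0$. If $\dim\mathcal R=n$, then $\pi_2\circ\pi_1^{-1}$ is a local symmetry taking $x$ to $x'$, which is excluded. So $H_2\ne0$.

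Let $H$ be spanned by the sections of $H_1$ and $H_2$ and their iterated brackets. The flows of the two paired fields preserve $H$ and act transitively on $\mathcal R$. Thus $H$ is involutive and has constant rank. Since it contains $H_1$, it projects locally under $\pi_1$ to an invariant involutive distribution. The projection is nonzero because $H_2\ne0$. By irreducibility, $H=T\mathcal R$.

Fix a task, and let $u^\xi$ be its solution from $\xi$ wherever this is unique. By compactness, $\chi_r(\xi)=\int_0^ru^\xi_t\,dt$ is continuous on that set of full measure. On $\mathcal R_0$ we have $\chi_r\circ\pi_1=\chi_r\circ\pi_2$ almost everywhere. As a generalized function, this function is annihilated by the sections of $H_1$ and $H_2$, and hence by their brackets. It is therefore constant almost everywhere.

Letting $r$ range over the rationals, we find a single control that solves the task from almost every state of the open set $O=\pi_1(\mathcal R_0)$. By continuity, it solves the task from every state of $O$.

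The set $O$ does not depend on the task. Choose $\xi\in O$ at which condition 3 of Definition 5 holds. Every unique solution from $\xi$ is blind at $\xi$, so $\mathcal B(\xi)$ is not null. This is a contradiction. ∎

### 3.3 Jerk control

**Theorem 16.** *Let $n=3$.*

1. *The set $\mathcal B(x)$ is non-null for some $W$, short $T_0$ and $x\in W$ if and only if the plant is straight for at least one sign.*
2. *If it is straight for both signs, then all conclusions of Theorem 9 hold.*
3. *On a small ball about the origin, the plant (4) is straight for both signs and is not a Riccati plant.*

*Proof.* Necessity in 1 follows from Lemmas 11 and 13.

Conversely, take a short control with two switchings, whose middle arc has a sign for which the plant is straight. Its switching fields are the pullbacks by $\Phi_{t_1}$ of the radial fields $g$ and $g^\pm_{t_2-t_1}$, so they are compatible. By Lemma 8, such controls are blind. By Lemma 7, their endpoints from a state with $y_1\ne0$ contain an open set. This proves 1. If the plant is straight for both signs, the argument covers all short controls with two switchings, and the proof of Theorem 9 gives 2.

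Near the origin, (4) has the form (7) with $b=(1+3y_1y_2+y_1^3)/2$. For $u=1$ it reads $\dddot y=1$, which is affine in $(y,\dot y,\ddot y)$. For $u=-1$ it reads $\dddot w=0$ with $w=e^y$, which is linear in $(w,\dot w,\ddot w)$. In both charts $g$ is parallel to the last axis.

A Riccati chart would make the $g_s^+$ radial. By Lemma 12 it would be projectively related to $(y,\dot y,\ddot y)$. Then $f_-$ would be projective in $(y,\dot y,\ddot y)$, whereas it contains a cubic term. ∎

### 3.4 An elastic joint under gravity

We first check that Theorem 15 has repertoires to apply to.

**Lemma 17.** *Suppose that (7) holds on all of $X$. For any workspace and all sufficiently small $T_0$, the tasks $(\eta\cdot y,T)$ with $\eta\ne0$ and $0<T\le T_0$ form a rich repertoire.*

*Proof.* Apply (8) with any base time $t_0$. The signs of $p\cdot g$ just before and just after $t_0$ are determined by the index and sign of the last nonzero component of $p_{t_0}$, whatever the control. Hence two solutions with the same state and costate at one time coincide.

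The value of a task is locally Lipschitz in the initial state, and so is differentiable almost everywhere. At a point of differentiability, every solution has this differential as its initial costate. The solution is then unique, which gives condition 1. For the payoffs $\pm y_{n-1}$ and small $T_0$, the function $p\cdot g$ has no zeros, which gives condition 2.

For condition 3, fix $x\in W$ with $y_1\ne0$, and take $T$ small. Write $\eta_j=T^j\alpha_j$. For bounded $\alpha$, equation (8) with $t_0=T$ gives, uniformly in the control,
$$T^{1-n}\zeta_{n-1}(T-\sigma T)=\sum_{j}\alpha_j\frac{\sigma^{n-1-j}}{(n-1-j)!}+O(T),\qquad0\le\sigma\le1.$$
Let $\alpha$ range over a small ball of coefficient vectors whose polynomials alternate in sign at $n$ fixed points of $(0,1)$. For all small $T$, every corresponding solution has exactly $n-1$ switchings.

The support function of the set accessible from $x$ at time $T$ is convex, and hence differentiable almost everywhere. So for almost every $\eta$ the maximizing endpoint is unique. The solution is then unique too, because its terminal costate is $\eta$.

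The switching times determine the line of $\eta$ smoothly, as the annihilator of the $n-1$ independent vectors $D\Phi_TY_i$. The vectors of switching times of these unique solutions therefore form a non-null set, for each small $T$. By Fubini's theorem and part 2 of Lemma 7, their endpoints form a non-null set as $T$ varies. ∎

**Theorem 18.** *The plant (5) is normal and irreducible, and is not a Riccati plant. It has rich repertoires on every workspace. If $T_0$ is short and $T_0<h<D$, then every controller that correctly performs any rich repertoire satisfies (3) in the workspace.*

*Proof.* The functions $q,\dot q,\ddot q,\dddot q$ are global coordinates in which (7) holds with $b=1$. So the plant is normal, and Lemma 17 applies.

Write $v=\dot q$ and $\omega=\dot\theta$. In the coordinates $(q,v,\theta,\omega)$ we have $g=\partial_\omega$ and
$$[\partial_\omega,f]=\partial_\theta,\quad[\partial_\theta,f]=\partial_v-\partial_\omega,\quad[\partial_v,f]=\partial_q,\quad[\partial_q,f]=\partial_\omega-(1+\cos q)\partial_v.$$
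The Lie algebra of the plant thus contains all constant fields, as well as $(1-\cos q)\partial_v$.

The last field vanishes to second order at the origin, with quadratic part $\tfrac12q^2\partial_v$. The quadratic part of a projective field vanishing to second order has the form $(\ell\cdot x)x$ in any coordinates centered at that point. So (5) is not a Riccati plant.

An invariant distribution is invariant under translations, so it is locally a constant subspace $E$. It is preserved by $Df=A-(\cos q)\,\partial_v\otimes dq$, where $A$ is the matrix of (5) without the sine term. As $q$ varies, we see that $E$ is preserved by both $A$ and $\partial_v\otimes dq$. If $dq$ vanishes on $E$, invariance under $A$ makes $dv$, $d\theta$ and $d\omega$ vanish there in turn, so $E=0$. Otherwise $\partial_v\in E$, and applying $A$ gives $\partial_q,\partial_\omega,\partial_\theta\in E$.

A local symmetry preserves all constant fields, so it is locally a translation. Preserving $f$ forces it to fix $v$ and $\omega$ and to shift $q$ and $\theta$ by the same multiple of $2\pi$. Since $|q|<\pi$, it is the identity.

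The plant is therefore irreducible, and Theorems 14 and 15 complete the proof. ∎

## 4 Discussion

We have asked whether the need for a forward model can be inferred from the plant and the variety of its movements, without knowing the payoffs. For short tasks on normal analytic single-input plants of order at least four, there is a sharp division. A Riccati plant can locally display all of its time optimal movements under a controller that knows nothing about the state. In any other plant, state-independent optimal movements reach only a null set. If such a plant is also irreducible, every rich repertoire of tasks shorter than the delay forces a forward model in the sense of (3). The elastic joint shows that linearizing a limb model can move it from one side of this division to the other.

Theorem 15 has two limitations. First, (3) is weaker than the identity in [16], because it uses a window of observations. For $t\le D-h$ the window contains only $x_0$, and the two notions agree. The window can also be made arbitrarily short if the repertoire remains rich when restricted to arbitrarily short tasks, as in Lemma 17. We do not know whether it can be removed in general. Second, irreducibility cannot simply be dropped. For $y^{(4)}=\sin\dot y+u$, which is not Riccati by the argument used for (5), the solutions of the tasks in Lemma 17 do not depend on $y$. A controller for them need not keep track of that coordinate.

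It would be useful to determine, for a reducible plant, the smallest part of the state that a rich repertoire can force a controller to represent. Plants with several inputs, running costs, long movements and approximately optimal performance also remain outside our results.
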